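\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\inter}{int}
\newcommand{\B}{\mathcal{B}}
\renewcommand{\labelenumi}{\arabic{enumi})}

\begin{document}

\begin{frontmatter}
\title{Wu's fixed point theorem without metrizability and equilibria of
fuzzy abstract economies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wu's fixed point theorem for lower semicontinuous correspondences with closed
convex values assumes metrizable ranges. We show that it fails on every
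uncountable Tychonoff cube, and even on a Corson compact convex set. We then
find that it does hold, for any number of agents, whenever the ranges are
fragmentable Corson compacta, in particular for all weakly compact subsets of
Banach spaces, although selections need not exist there. Equilibrium theorems
for classical and fuzzy abstract economies follow.
\end{abstract}
\end{frontmatter}

\section{Introduction}

The fuzzy sets of Zadeh \cite{Za} allow the constraints and preferences of an
agent to hold to a degree, and Kim and Lee \cite{KL} used them to define fuzzy
games. Once thresholds are fixed, the equilibrium problem for such a game
becomes a problem about an abstract economy, the model developed by Debreu
\cite{De}, Shafer and Sonnenschein \cite{SS}, Yannelis and Prabhakar \cite{YP}
and Yuan \cite{Yu}.

For upper semicontinuous correspondences, Himmelberg's theorem \cite{Hi} gives
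fixed points in every locally convex space. For lower semicontinuous ones,
whose use goes back to Gale and Mas-Colell \cite{GM}, approximate fixed points
exist in the same generality (see Park \cite{Pk}). Exact fixed points are given
by Wu's theorem \cite{Wu}, which requires the range of each correspondence to
lie in a \emph{metrizable} compact set. This excludes the weakly compact ball
of a nonseparable Hilbert space, and the weak$^*$ ball of $L^\infty$ over a
nonseparable probability space.

Later results keep this hypothesis, change the conclusion, or assume that
selections exist. The extension in \cite{Pa2} keeps metrizability. The Wu type
theorem of Herv\'es-Beloso and Patriche \cite{HP}, applied to fuzzy economies
in \cite{Pa1}, gives a fixed point of the closure of the graph. The
e-USCS-property of Patriche \cite{Pa1} postulates approximate upper
semicontinuous selections without fixed points. The continuous inclusion
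property of He and Yannelis \cite{HY} (see also \cite{KU}) postulates local
selections. Selection theory cannot dispose of the hypothesis. Corson and
Lindenstrauss \cite{CL} and Marciszewski \cite{Mr} obtained selections into
certain nonmetrizable ranges under restrictions on the domain, such as
separable metrizability. But M\"agerl \cite{Ma} showed that Michael's selection
property \cite{Mi} characterizes the metrizable compact convex sets.

We ask whether metrizability is needed for the fixed point theorem itself. We
know of no earlier answer. Ours has two parts.

First, Wu's theorem remains true when ``metrizable'' is replaced by
``fragmentable and Corson'' (Theorem \ref{t:wu}). This covers all weakly
compact subsets of Banach spaces and, more generally, all Gul'ko compacta. A
companion result allows empty values and contains Himmelberg's theorem
(Theorem \ref{t:mixed}). The correspondences in question may have no upper
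semicontinuous selection, even locally (Example \ref{e:nosel}).

Second, the hypothesis cannot simply be deleted. The theorem fails on
$[0,1]^{\omega_1}$ (Theorem \ref{t:cube}) and on a Corson compact convex set
(Theorem \ref{t:corson}). No additional axiom of set theory is used. Thus, in
the classical scale of compact spaces
\[
\text{metrizable}\subset\text{Eberlein}\subset\text{Talagrand}\subset
\text{Gul'ko}\subset\text{Corson},
\]
the theorem holds for every class except the last.

To prove existence, we take a minimal compact set from which approximate fixed
points cannot be removed by shrinking the correspondences. We show that, for
each agent, a generic point of this set satisfies the fixed point condition
exactly. Minimal essential sets go back to Kinoshita \cite{Ki}, who considered
perturbations of a continuous map. The genericity argument combines the method
of densely defined selections (see \cite{CKR}) with the enumeration of
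countable supports familiar from Gruenhage's game \cite{Gr}.

Section 2 collects notation and proves a lemma on generic coincidences.
Section 3 contains the fixed point theorems and the counterexamples. Section 4
applies them to abstract economies.

\section{Preliminaries and notation}

Locally convex spaces are real and Hausdorff. For such a space $E$, we let
$\B(E)$ be the family of open absolutely convex neighborhoods of $0$. We write
$2^Y$ for the family of all subsets of $Y$, and $\cl$, $\inter$, $\co$ for
closure, interior and convex hull. We put $\mathbb N=\{1,2,\dots\}$.

A correspondence $T:X\to2^Y$ may have empty values. We put
$\dom T=\{x:T(x)\ne\emptyset\}$ and $T(O)=\bigcup_{x\in O}T(x)$. The
correspondences $\cl T$ and $\co T$ are defined pointwise, while the graph of
$\overline T$ is the closure of the graph of $T$.

\begin{definition}
$T$ is \emph{lower semicontinuous} (l.s.c.) if
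$\{x:T(x)\cap U\neq\emptyset\}$ is open for every open $U\subset Y$. It is
\emph{upper semicontinuous} (u.s.c.) if $\{x:T(x)\subset U\}$ is open for
every open $U\subset Y$.
\end{definition}

A correspondence with closed values in a compact Hausdorff space is u.s.c.\ if
and only if its graph is closed. For an l.s.c.\ $T:X\to 2^E$, the set $\dom T$
is open, and the following elementary facts hold (see \cite[Section 2]{Mi}).
\begin{itemize}
\item[(L1)] $\cl T$ and $\co T$ are l.s.c.
\item[(L2)] If $s:X\to E$ is continuous and $V\in\B(E)$, then
$x\mapsto T(x)\cap(s(x)+V)$ is l.s.c.
\item[(L3)] Let $N\subset X$ be closed and let $T'$ be l.s.c.\ on $N$, with
$T'(x)\subset T(x)$. Then the correspondence equal to $T'$ on $N$ and to $T$
elsewhere is l.s.c.
\end{itemize}

We use two classical theorems.

\emph{Himmelberg's theorem} \cite{Hi}. Let $X$ be a nonempty convex subset of a
locally convex space and let $D\subset X$ be compact. Every u.s.c.\
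$T:X\to2^D$ with nonempty closed convex values has a fixed point.

\emph{The Banach--Mazur--Oxtoby theorem} \cite[Theorem 8.33]{Ke}. Let two
players alternately choose nonempty open sets
$O_1'\supset O_1\supset O_2'\supset O_2\supset\cdots$ in a topological space
$Z$, and let $S\subset Z$. If the second player has a strategy ensuring
$\bigcap_nO_n\subset S$, then $S$ is \emph{residual}, that is, it contains a
countable intersection of dense open sets.

\begin{definition}
A compact Hausdorff space $D$ is \emph{Corson} if it is homeomorphic to a
subset of some $\mathbb R^\Lambda$ all of whose points have countable support.
It is \emph{fragmentable} if there is a metric $\rho$ on $D$ such that every
nonempty subset of $D$ has nonempty relatively open subsets of arbitrarily
small $\rho$-diameter. We call $D$ \emph{admissible} if it is Corson and
fragmentable.
\end{definition}

By a theorem of Ribarska \cite{Ri}, the metric $\rho$ can be chosen so that its
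topology is finer than that of $D$. We always choose it so. Compact metrizable
spaces are admissible. Weakly compact subsets of Banach spaces are admissible,
since they embed in some $c_0(\Lambda)$ \cite{AL} and are fragmented by the
norm \cite{Na}. All Gul'ko compacta are admissible as well (see \cite{Ri} and
\cite{Fa}).

\begin{lemma}\label{l:generic}
Let $D$ be an admissible compact subset of a locally convex space $E$, let $Z$
be a nonempty topological space, let $f:Z\to D$ be continuous, and let
$F:Z\to2^D$ be l.s.c.\ with closed values. Suppose that, for each $V\in\B(E)$,
the set $\{z\in\dom F:f(z)\notin F(z)+V\}$ has empty interior. Then
\[
S=\{z\in Z:F(z)=\emptyset\text{ or }f(z)\in F(z)\}
\]
is residual in $Z$.
\end{lemma}

\begin{proof}
Fix an embedding $y\mapsto(y(\lambda))_{\lambda\in\Lambda}$ of $D$ with
countable supports, and a fragmenting metric $\rho$. Diameters refer to $\rho$.
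Open sets and closures refer to the original topologies.

Call a pair of nonempty open sets $O\subset Z$, $U\subset D$ \emph{linked} if
$F(z)\cap U\ne\emptyset$ for all $z\in O$. For every linked pair $(O,U)$ and
every $\varepsilon>0$ there is a linked pair $(O^*,U^*)$ with
\begin{equation}\label{shrink}
O^*\subset O,\qquad \cl U^*\subset U,\qquad
\diam(F(O^*)\cap U^*)<\varepsilon .
\end{equation}
Indeed, choose an open $U_0$ such that $F(O)\cap U\cap U_0$ is nonempty and has
diameter less than $\varepsilon$. Let $U^*$ be an open neighborhood of a point
of this set with $\cl U^*\subset U\cap U_0$, and put
$O^*=\{z\in O:F(z)\cap U^*\neq\emptyset\}$. These properties persist if $O^*$
is replaced by a nonempty open subset. By fragmenting $f(O^*)$, we can
therefore also arrange that $\diam f(O^*)<\varepsilon$.

We describe a strategy for the second player. If $O_1'$ misses $\dom F$, every
play is winning. Otherwise we replace $O_1'$ by $O_1'\cap\dom F$. In round $n$
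the player chooses an open set $O_n\subset O_n'$ and open sets
$U_{k,n}\subset D$ for $1\le k\le n$. The player then picks points $z_n\in O_n$
and $y_{k,n}\in F(z_n)\cap U_{k,n}$, and enumerates the countable union
$\Lambda_n$ of the supports of $f(z_n),y_{1,n},\dots,y_{n,n}$. Let $L_n$ be the
finite set consisting of the first $n$ members (or all, if there are fewer) of
each $\Lambda_m$ with $m<n$. We require:
\begin{itemize}
\item[(a)] $\diam f(O_n)<1/n$ and, for $k\le n$, the pair $(O_n,U_{k,n})$ is
linked and $\diam(F(O_n)\cap U_{k,n})<1/n$;
\item[(b)] $\cl U_{k,n}\subset U_{k,n-1}$ for $k<n$;
\item[(c)] $|y(\lambda)-f(z)(\lambda)|<1/n$ for all $y\in U_{n,n}$, $z\in O_n$
and $\lambda\in L_n$.
\end{itemize}
These choices are possible. Each coordinate is uniformly continuous on the
compact set $D\subset E$. So the hypothesis gives $z\in O_n'$ and $y\in F(z)$
satisfying the finitely many inequalities in (c). They remain true on a
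neighborhood $O\times U$ of $(z,y)$ with $O\subset O_n'$. By lower
semicontinuity we may suppose that $(O,U)$ is linked. Now apply \eqref{shrink}
in turn to $U,U_{1,n-1},\dots,U_{n-1,n-1}$, shrinking $O$ each time. This gives
$U_{n,n},U_{1,n},\dots,U_{n-1,n}$ and $O_n$.

Let $z\in\bigcap_nO_n$. By (a), (b) and compactness, for each $k$ there is a
point $y_k\in F(z)\cap\bigcap_{n\ge k}U_{k,n}$. By (a),
\[
\rho(y_k,y_{k,n})<1/n\quad(n\geq k),\qquad \rho(f(z),f(z_n))<1/n .
\]
Convergence in $\rho$ implies coordinatewise convergence. Hence $f(z)$ and all
the $y_k$ vanish outside $\bigcup_n\Lambda_n$. If
$\lambda\in\bigcup_n\Lambda_n$, then $\lambda\in L_k$ for all large $k$, and
(c) gives $y_k(\lambda)\to f(z)(\lambda)$. Thus $y_k\to f(z)$ in $D$. Since
$F(z)$ is closed, $z\in S$.
\end{proof}

\section{Lower semicontinuous correspondences with nonmetrizable range}

We begin with an example showing that selections are unavailable even in
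Hilbert space. For earlier examples without continuous selections, see
\cite{CL,Ma}.

\begin{example}\label{e:nosel}
Consider a Hilbert space with an orthonormal basis consisting of vectors
$e_\alpha$, $\alpha<\omega_1$, and $e_p$, where $p$ runs over the two-element
subsets of $\omega_1$. Let $K$ be its unit ball with the weak topology. Put
\[
F(0)=\{0\},\qquad F(e_{\{\alpha,\beta\}})=\co\{e_\alpha,e_\beta\},\qquad
F(x)=K\ \text{ otherwise}.
\]
The set consisting of $0$ and the $e_p$ is closed, and each $e_p$ is isolated
in it. Every neighborhood of $0$ contains all but finitely many $e_\alpha$, so
it meets all but finitely many $F(e_p)$. By (L3), $F$ is l.s.c.

Suppose that $G\subset F$ is u.s.c.\ with nonempty values on a neighborhood of
$0$. Choose $y_p\in F(e_p)$, with $y_p\in G(e_p)$ whenever $e_p$ lies in that
neighborhood. Since $G(0)=\{0\}$, each set
$N(\alpha)=\{\beta\neq\alpha:\langle y_{\{\alpha,\beta\}},e_\alpha\rangle
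\ge1/2\}$ is finite. For $\alpha\ne\beta$ we have $\beta\in N(\alpha)$ or
$\alpha\in N(\beta)$. Take $\beta\geq\omega$ outside $\bigcup_{n<\omega}N(n)$.
Then $N(\beta)$ contains every $n<\omega$, a contradiction.
\end{example}

\subsection{Essential sets}

Let $I$ be a nonempty set. For $i\in I$, let $X_i$ be a convex subset of a
locally convex space $E_i$ and let $D_i\subset X_i$ be nonempty and compact.
Put $X=\prod_iX_i$ and $D=\prod_iD_i$. In this subsection, each
$F_i:X\to2^{D_i}$ is l.s.c.\ with closed convex, possibly empty, values, and
$D_i$ is admissible whenever $\dom F_i\neq\emptyset$. We put
\[
S_i=\{x\in X:F_i(x)=\emptyset\text{ or }x_i\in F_i(x)\}.
\]
These sets need not be closed.

\begin{definition}
A \emph{refinement} of $F_i$ is an l.s.c.\ correspondence $R_i\subset F_i$ with
closed convex values and $\dom R_i=\dom F_i$. A set $N\subset\dom R_i$ is
\emph{blocked} by $R_i$ if there is $V\in\B(E_i)$ such that
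$x_i\notin R_i(x)+V$ for all $x\in N$.
\end{definition}

The sets blocked by $R_i$ are closed under subsets and finite unions. They are
also blocked by every refinement of $R_i$.

\begin{definition}
Let $J\subset I$. A compact set $C\subset X$ is \emph{$J$-inessential} if
$C\subset\bigcup_{j\in J_0}C_j$, where $J_0\subset J$ is finite and each $C_j$
is a compact set blocked by some refinement of $F_j$. Otherwise $C$ is
\emph{$J$-essential}.
\end{definition}

A $J$-essential set is nonempty, and it is $J'$-essential for every
$J'\subset J$.

\begin{lemma}\label{l:nbhd}
Let a compact set $C$ be blocked by a refinement $R_i$ of $F_i$. For every
sufficiently small $V\in\B(E_i)$, there are a closed neighborhood $N$ of $C$ in
$X$ and a continuous map $s:N\to X_i$ such that
\begin{equation}\label{tube}
R_i(x)\cap(s(x)+V)\ne\emptyset\quad\text{and}\quad x_i\notin s(x)+3V
\qquad(x\in N).
\end{equation}
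Moreover, $N$ is blocked by a refinement of $F_i$.
\end{lemma}

\begin{proof}
Take any $V$ with $x_i\notin R_i(x)+5V$ on $C$. The open sets
$O_y=\{x:y\in R_i(x)+V\}$, $y\in D_i$, cover $C$. Since $X$ is completely
regular, there are finitely many points $y_k\in D_i$ and continuous functions
$\varphi_k:X\to[0,1]$, vanishing outside $O_{y_k}$, whose sum $\varphi$ is
positive on $C$. On $\{\varphi>0\}$ put $s=\sum_k(\varphi_k/\varphi)y_k$. By
convexity, $s(x)\in R_i(x)+V$.

For $x\in C$ it follows that $x_i-s(x)\notin4V$, and so
$x_i-s(x)\notin\cl(3V)$. This last condition is open. It therefore holds on a
closed neighborhood $N\subset\{\varphi>0\}$ of $C$, which proves \eqref{tube}.

Put $R_i'(x)=\cl\bigl(R_i(x)\cap(s(x)+V)\bigr)$ for $x\in N$, and
$R_i'(x)=R_i(x)$ otherwise. By (L1)--(L3), this is a refinement of $F_i$. It
blocks $N$, because $R_i'(x)+V\subset s(x)+3V$ on $N$.
\end{proof}

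\begin{lemma}\label{l:chain}
The intersection of a nonempty chain of $J$-essential sets is $J$-essential.
\end{lemma}

\begin{proof}
Otherwise, by Lemma \ref{l:nbhd}, the intersection is covered by the interiors
of finitely many closed sets $N_j$, $j\in J_0\subset J$, each blocked by a
refinement of $F_j$. By compactness, some member $C$ of the chain lies in
$\bigcup_jN_j$. The sets $C\cap N_j$ then show that $C$ is $J$-inessential.
\end{proof}

The next lemma satisfies countably many agents exactly, on a compact set that
stays essential for all the others.

\begin{lemma}\label{l:step}
Let $C$ be $J$-essential and let $j_0\in J$. There are a countable set
$J'\subset J$ containing $j_0$ and a $(J\setminus J')$-essential set
$C'\subset C\cap\bigcap_{j\in J'}S_j$.
\end{lemma}

\begin{proof}
By Lemma \ref{l:chain} and Zorn's lemma, $C$ contains a minimal $J$-essential
set $Z$. Let $O$ be a nonempty relatively open subset of $Z$. By minimality,
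$Z\setminus O$ is $J$-inessential. So there are a finite set $J(O)\subset J$,
refinements $R_j$, and compact sets $C_j$ blocked by $R_j$, such that
$Z\setminus O\subset\bigcup_{j\in J(O)}C_j$. We claim:
\begin{itemize}
\item[(i)] $\cl O$ is $(J\setminus J(O))$-essential;
\item[(ii)] $\cl O$ is not blocked by $F_j$ for any $j\in J$.
\end{itemize}
If (i) failed, we could join the covers of $\cl O$ and of $Z\setminus O$, which
use disjoint sets of indices, and $Z$ would be $J$-inessential. Suppose that
(ii) fails for $j$. If $j\notin J(O)$, this contradicts (i). If $j\in J(O)$,
then $R_j$ blocks $C_j\cup\cl O$, and again $Z$ is $J$-inessential.

Every nonempty open subset of $Z$ contains the closure of some such $O$. Hence
(ii) shows that $\{x\in Z\cap\dom F_j:x_j\notin F_j(x)+V\}$ has empty interior
in $Z$ for all $j\in J$ and $V\in\B(E_j)$. Apply Lemma \ref{l:generic} with
$f(x)=x_j$. For each $j\in J$ it gives dense open subsets $\Omega_{j,k}$ of $Z$,
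$k\in\mathbb N$, with $\bigcap_k\Omega_{j,k}\subset S_j$. (If
$\dom F_j=\emptyset$, take $\Omega_{j,k}=Z$.)

Start with $O_0=Z$ and $J_1=\{j_0\}$. Given $O_{n-1}$ and the finite set $J_n$,
choose a nonempty open $O_n\subset Z$ with
\[
\cl O_n\subset O_{n-1}\cap\bigcap_{j\in J_n,\ k\le n}\Omega_{j,k},
\]
and put $J_{n+1}=J_n\cup J(O_n)$. Let $J'=\bigcup_nJ_n$ and
$C'=\bigcap_{n\geq1}\cl O_n$. Then $C'\subset S_j$ for all $j\in J'$. By (i),
each $\cl O_n$, $n\ge1$, is $(J\setminus J')$-essential. By Lemma
\ref{l:chain}, so is $C'$.
\end{proof}

\begin{proposition}\label{p:main}
Every $I$-essential set $C$ meets $\bigcap_{i\in I}S_i$.
\end{proposition}

\begin{proof}
Consider the pairs $(H,C')$, where $H\subset I$ and
$C'\subset C\cap\bigcap_{i\in H}S_i$ is $(I\setminus H)$-essential. One such
pair is $(\emptyset,C)$. Order the pairs by increasing $H$ and decreasing $C'$.
By Lemma \ref{l:chain}, every nonempty chain has an upper bound, obtained by
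taking the union of the first components and the intersection of the second.
So there is a maximal pair $(H,C')$. Lemma \ref{l:step} forces $H=I$, and $C'$
is nonempty.
\end{proof}

\subsection{Fixed point theorems}

\begin{theorem}\label{t:wu}
Let $I$ be any nonempty set and let $X=\prod_{i\in I}X_i$. Suppose that, for
each $i\in I$:
\begin{enumerate}
\item $X_i$ is a convex subset of a locally convex space $E_i$, and
$D_i\subset X_i$ is a nonempty admissible compact set;
\item $F_i:X\to2^{D_i}$ is l.s.c.\ with nonempty closed convex values.
\end{enumerate}
Then there is $x^*\in D=\prod_iD_i$ with $x_i^*\in F_i(x^*)$ for all $i\in I$.
\end{theorem}

\begin{proof}
By Proposition \ref{p:main}, it suffices to show that $D$ is $I$-essential.
Suppose not. By Lemma \ref{l:nbhd} there are a finite set $J_0$, refinements
$R_j$, sets $N_j$ and neighborhoods $V_j\in\B(E_j)$, $j\in J_0$, such that
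\[
D\subset\bigcup_{j\in J_0}\inter N_j,\qquad
x_j\notin R_j(x)+V_j\quad(x\in N_j).
\]
Since $D$ is compact, we may shrink the $V_j$ so that $\bigcup_jN_j$ contains
every $x\in X$ with $x_j\in D_j+V_j$ for $j\in J_0$ and $x_i\in D_i$ for
$i\notin J_0$.

Choose finite sets $M_j\subset D_j$ with $D_j\subset M_j+V_j$, and points
$d_i\in D_i$ for $i\notin J_0$. Consider the polytope
\[
Y=\prod_{j\in J_0}\co M_j\times\prod_{i\notin J_0}\{d_i\}\subset X .
\]
For each $j\in J_0$, the open sets $\{x\in Y:y\in R_j(x)+V_j\}$, $y\in M_j$,
cover $Y$. A partition of unity gives a continuous map $s_j:Y\to\co M_j$ with
$s_j(x)\in R_j(x)+V_j$. By Brouwer's theorem there is $x\in Y$ such that
\[
x_j=s_j(x)\in R_j(x)+V_j\subset D_j+V_j\qquad(j\in J_0).
\]
This point lies in some $N_j$, a contradiction.
\end{proof}

When all the $D_i$ are metrizable, Theorem \ref{t:wu} is Wu's theorem
\cite[Theorem 1]{Wu}. For a single correspondence we obtain the following.

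\begin{corollary}
Let $K$ be a nonempty weakly compact convex subset of a Banach space, with the
weak topology. Every l.s.c.\ $F:K\to2^K$ with nonempty closed convex values has
a fixed point.
\end{corollary}

The next theorem allows empty values, as preference correspondences require.
The open sets $\dom F_i$ are not assumed to be paracompact.

\begin{theorem}\label{t:mixed}
Let $I$ be any nonempty set and let $X=\prod_{i\in I}X_i$. Suppose that, for
each $i\in I$:
\begin{enumerate}
\item $X_i$ is a convex subset of a locally convex space $E_i$, and
$D_i\subset X_i$ is nonempty and compact;
\item $G_i:X\to2^{D_i}$ is u.s.c.\ with nonempty closed convex values;
\item $F_i\subset G_i$ is l.s.c.\ with closed convex, possibly empty, values;
\item $D_i$ is admissible, unless $F_i$ is identically empty.
\end{enumerate}
Then there is $x^*\in D=\prod_iD_i$ such that, for all $i\in I$, we have
$x_i^*\in G_i(x^*)$, and $x_i^*\in F_i(x^*)$ whenever $F_i(x^*)\neq\emptyset$.
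\end{theorem}

\begin{proof}
The set $C=\{x\in D:x_i\in G_i(x)\text{ for all }i\}$ is compact. By
Proposition \ref{p:main}, it suffices to show that $C$ is $I$-essential.
Suppose not. Lemma \ref{l:nbhd} gives a finite set $J_0$ and, for $j\in J_0$,
data $R_j,N_j,s_j,V_j$ satisfying \eqref{tube}, with
$C\subset\bigcup_j\inter N_j$. For $j\in J_0$ define
\[
T_j(x)=\begin{cases}G_j(x)\cap(s_j(x)+\cl V_j)&\text{if }x\in\inter N_j,\\
G_j(x)&\text{otherwise},\end{cases}
\]
and put $T_i=G_i$ for $i\notin J_0$. The values are convex, and they are
nonempty by \eqref{tube}. The graph of $T_j$ is obtained from that of $G_j$ by
removing an open set, so it is closed.

Himmelberg's theorem, applied to $\prod_iT_i:X\to2^D$, gives a fixed point $x$.
Then $x\in C$, so $x\in\inter N_j$ for some $j\in J_0$. Hence
$x_j\in s_j(x)+\cl V_j$, contrary to \eqref{tube}.
\end{proof}

\subsection{Correspondences without fixed points}

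\begin{definition}
A nonempty compact convex set $K$ has \emph{Wu's property} if every l.s.c.\
$F:K\to2^K$ with nonempty closed convex values has a fixed point.
\end{definition}

The property passes from $K$ to every nonempty closed convex $K'\subset K$.
Indeed, a correspondence $F:K'\to2^{K'}$ extends by $F(x)=K'$ for
$x\notin K'$. The extension is l.s.c.\ by (L3), and it has no new fixed points.

\begin{theorem}\label{t:cube}
The cube $[0,1]^\Lambda$ has Wu's property if and only if $\Lambda$ is
countable.
\end{theorem}

\begin{proof}
The countable case is Wu's theorem. For the converse, let
\[
\Delta=\Bigl\{v\in[0,1]^{\omega_1}:\sum_\alpha v(\alpha)\le1\Bigr\},\qquad
K=\Delta^{\mathbb N}\times[0,1]^{\omega_1}.
\]
The compact convex set $K$ embeds affinely in every uncountable cube, so it is
enough to show that $K$ fails the property. For $t=(t_n)\in\Delta^{\mathbb N}$
put
\[
\Theta(t)=\{\alpha<\omega_1:t_n(\alpha)=0\text{ for all }n\}.
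\]
This set is nonempty, since points of $\Delta$ have countable support. Let
$F(t,y)$ consist of the points $(u,z)\in K$ such that, for every
$\alpha\in\Theta(t)$,
\begin{equation}\label{cube}
z_\alpha=1\ \text{ if }y_\alpha=0,\qquad\quad
z_\alpha\le\sum_{n:\ ny_\alpha<1}u_n(\alpha)\ \text{ if }y_\alpha>0 .
\end{equation}
The sums are finite, so $F(t,y)$ is closed and convex. It is nonempty: take any
$u$, and put $z_\alpha=1$ if $y_\alpha=0$ and $z_\alpha=0$ otherwise.

There is no fixed point. Indeed, if $(u,z)=(t,y)$ and $\alpha\in\Theta(t)$,
then \eqref{cube} says that $y_\alpha=1$ if $y_\alpha=0$, and that
$y_\alpha\le0$ if $y_\alpha>0$.

To prove lower semicontinuity, let $(u,z)\in F(t,y)$ and let $U$ be a
neighborhood of $(u,z)$. There are $m\in\mathbb N$ and a finite set
$L\subset\omega_1$ such that $U$ contains every $(u',z')\in K$ with $u_n'=u_n$
for $n\le m$ and $z'_\alpha=z_\alpha$ for $\alpha\in L$. Increase $m$ so that
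$my_\alpha\ge1$ for all $\alpha\in L$ with $y_\alpha>0$. Choose distinct
integers $n(\alpha)>m$ for $\alpha\in L$. Obtain $u'$ from $u$ by replacing
each $u_{n(\alpha)}$ with the indicator function of $\{\alpha\}$.

All points $(t',y')$ in some neighborhood of $(t,y)$ satisfy the following, for
each $\alpha\in L$:
\begin{itemize}
\item[(a)] if $\alpha\notin\Theta(t)$, then $\alpha\notin\Theta(t')$;
\item[(b)] if $y_\alpha>0$, then $y'_\alpha>0$, and $ny'_\alpha<1$ for every
$n$ with $ny_\alpha<1$;
\item[(c)] if $y_\alpha=0$, then $n(\alpha)y'_\alpha<1$.
\end{itemize}
For such a point put $z'_\alpha=z_\alpha$ on $L$. Outside $L$ put $z'_\alpha=1$
if $y'_\alpha=0$, and $z'_\alpha=0$ otherwise. Then $(u',z')\in U$.

We check that $(u',z')\in F(t',y')$. Condition \eqref{cube} is clear for
$\alpha\notin L$. Let $\alpha\in L\cap\Theta(t')$, so that $\alpha\in\Theta(t)$
by (a). If $y_\alpha>0$, then by (b) the new sum contains all the terms of the
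old one, unchanged. If $y_\alpha=0$, then $z'_\alpha=1$. This is the required
value when $y'_\alpha=0$. When $y'_\alpha>0$ it is allowed, since by (c) the
new sum contains the term $u'_{n(\alpha)}(\alpha)=1$.
\end{proof}

\begin{corollary}
Let $\mu$ be a direct sum of finite measures. The unit ball of $L^\infty(\mu)$,
with the weak$^*$ topology, has Wu's property if and only if $\mu$ is
$\sigma$-finite.
\end{corollary}

\begin{proof}
If $\mu$ is $\sigma$-finite, let $\nu$ be an equivalent finite measure. The
inclusion into $L^2(\nu)$ maps the ball homeomorphically onto a weakly compact
set, so Theorem \ref{t:wu} applies. Otherwise, uncountably many summands
$\Omega_\lambda$, $\lambda\in\Lambda$, have positive measure. The map
$v\mapsto\sum_\lambda v(\lambda)1_{\Omega_\lambda}$ is then an affine
homeomorphism of $[0,1]^\Lambda$ onto a subset of the ball, and Theorem
\ref{t:cube} applies.
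\end{proof}

Fragmentability cannot be omitted from Theorem \ref{t:wu}.

\begin{theorem}\label{t:corson}
There is a Corson compact convex set without Wu's property.
\end{theorem}

\begin{proof}
Let $Q=[0,1]^{\mathbb N}$, with a compatible metric $d$. For $t\in Q$ define
the compact convex set
\[
Y_t=\Bigl\{z\in[0,1]^Q:\sum_{s\in Q}z(s)\,d(s,t)\le1\Bigr\}.
\]
Membership in $Y_t$ does not depend on the value $z(t)\in[0,1]$. Put
$Y=\cl\co\bigcup_tY_t$ and $K=Q\times Y$.

\emph{$K$ is Corson.} Suppose that some $z\in Y$ has uncountable support. For
some $\varepsilon>0$ the set $\{z>\varepsilon\}$ is uncountable, so it has
infinitely many accumulation points in $Q$. Choose $m>2/\varepsilon$ of them,
and $\delta>0$ such that their mutual distances are at least $4\delta$. Fix an
integer $M\ge1/\delta$. Let $L_k$ consist of $M$ points of $\{z>\varepsilon\}$
within distance $\delta$ of the $k$-th accumulation point. Consider the
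continuous linear functional
\[
\varphi(w)=\frac1M\sum_{k=1}^m\sum_{s\in L_k}w(s).
\]
For each $t$, at most one $L_k$ contains a point at distance less than $\delta$
from $t$. Hence $\varphi\le1+1/(M\delta)\le2$ on every $Y_t$, and therefore on
$Y$. But $\varphi(z)>m\varepsilon>2$, a contradiction. So all points of $K$
have countable support.

\emph{The correspondence.} For $t,u\in Q$ put $a_{t,n}(u)=u_n$ if $t_n\le1/2$,
and $a_{t,n}(u)=1-u_n$ otherwise. For $r\in(1/2,1]$ put
\[
\theta_n(r)=\max\Bigl\{0,\,1-\Bigl|n-\frac1{2r-1}\Bigr|\Bigr\},\qquad
h_t(r,u)=\sum_{n\ge1}\theta_n(r)\,a_{t,n}(u).
\]
The $\theta_n$ form a locally finite partition of unity on $(1/2,1]$, and each
of them vanishes near $1/2$. So $h_t$ is continuous, is affine in $u$, takes
values in $[0,1]$, and satisfies $h_t(r,t)\le1/2$. Define
\[
F(t,y)=\begin{cases}
\{(u,z)\in Q\times Y_t:z(t)=1\}&\text{if }y(t)\le1/2,\\
\{(u,z)\in Q\times Y_t:z(t)\le h_t(y(t),u)\}&\text{if }y(t)>1/2.
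\end{cases}
\]
The values are nonempty, closed and convex. A fixed point would have $y(t)=1$
in the first case and $y(t)\le1/2$ in the second, so there is none.

\emph{$F$ is l.s.c.} Let an open set $U$ contain a point $(u,z)\in F(t,y)$.
Keeping $z(t)$ fixed, we may set $z$ equal to zero outside a large finite set
and multiply its other values by a factor slightly less than $1$. So we may
assume that $z$ has finite support and $\sum_sz(s)d(s,t)<1$.

Choose $m\in\mathbb N$, $\eta>0$ and a finite set $L$ containing $t$ and the
support of $z$, such that $U$ contains every $(u',z')\in K$ with $u'_n=u_n$ for
$n\le m$ and $|z'-z|<\eta$ on $L$. Let $O$ be a neighborhood of $t$ such that
$O\cap L=\{t\}$ and $\sum_sz(s)d(s,t')<1$ for all $t'\in O$.

Let $t'\in O\setminus\{t\}$ and $y'\in Y$. Then $z\in Y_{t'}$ and $z(t')=0$. If
$y'(t')\le1/2$, change $z(t')$ to $1$, and otherwise leave $z$ as it is. In
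both cases we obtain a point of $F(t',y')\cap U$.

It remains to find a point of $F(t,y')\cap U$ when $r'=y'(t)$ is close enough
to $r=y(t)$.
\begin{itemize}
\item If $r\le1/2$ and $r'\le1/2$, take $(u,z)$.
\item If $r>1/2$, replace $z(t)$ by $\min\{z(t),h_t(r',u)\}$, which tends to
$z(t)$ as $r'\to r$.
\item If $r=1/2<r'$, choose $u'$ with $u'_n=u_n$ for $n\le m$ and
$a_{t,n}(u')=1$ for $n>m$. Then $h_t(r',u')=1$ for all $r'$ close to $1/2$, and
we take $(u',z)$.
\end{itemize}
Thus $F(t',y')$ meets $U$ for all $(t',y')$ in a neighborhood of $(t,y)$.
\end{proof}

We do not know whether every fragmentable compact convex set has Wu's property.

\begin{remark}
The preprint \cite{Vo} announces a fixed point theorem for convex valued
correspondences that have, near each point, a subcorrespondence with connected
graph. An l.s.c.\ correspondence with nonempty convex values on a convex set
has connected graph. Theorem \ref{t:cube} therefore shows that the announced
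statement cannot hold in that generality.
\end{remark}

\section{Existence of equilibrium for fuzzy abstract economies}

\subsection{The model}

We use the fuzzy form of Yuan's model \cite{Yu} considered in \cite{Pa1}. Each
agent $i$ in a nonempty set $I$ has a set of actions $X_i$, and
$X=\prod_iX_i$. Let $\mathcal F(X_i)$ be the family of fuzzy subsets of $X_i$,
that is, of functions $X_i\to[0,1]$.

\begin{definition}
A \emph{fuzzy abstract economy}
$\Gamma=(X_i,A_i,B_i,P_i,a_i,b_i,p_i)_{i\in I}$ specifies constraints
$A_i,B_i:X\to\mathcal F(X_i)$, preferences $P_i:X\to\mathcal F(X_i)$ and
thresholds $a_i,b_i,p_i:X\to(0,1]$.
\end{definition}

Put $A_i'(x)=\{y\in X_i:A_i(x)(y)\ge a_i(x)\}$. Define $B_i'$ and $P_i'$ in the
same way, using $b_i$ and $p_i$. Let
\[
H_i(x)=A_i'(x)\cap P_i'(x),\qquad W_i=\dom H_i .
\]

\begin{definition}
A \emph{fuzzy equilibrium} of $\Gamma$ is a point $x^*\in X$ such that
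$x_i^*\in\overline{B_i'}(x^*)$ and $H_i(x^*)=\emptyset$ for all $i\in I$.
\end{definition}

Classical abstract economies are the case in which all membership functions
take only the values $0$ and $1$. Our equilibria will satisfy the stronger
feasibility condition $x_i^*\in\cl B_i'(x^*)$.

\subsection{Existence of equilibria}

In the first theorem, agents with lower semicontinuous preferences and agents
with upper semicontinuous preferences may coexist.

\begin{theorem}\label{t:eq1}
Let $\Gamma$ be a fuzzy abstract economy. Suppose that, for each $i\in I$:
\begin{enumerate}
\item $X_i$ is a convex subset of a locally convex space, and $D_i\subset X_i$
is nonempty and compact;
\item $\cl B_i'$ is u.s.c.\ with nonempty convex values contained in $D_i$;
\item $H_i(x)\subset\cl B_i'(x)$ and $x_i\notin\cl\co H_i(x)$ for all $x\in X$;
\item either \emph{(a)} $H_i$ is l.s.c.\ and $D_i$ is admissible, or
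\emph{(b)} $W_i$ is open and $\cl\co H_i$ is u.s.c.\ on $W_i$.
\end{enumerate}
Then $\Gamma$ has a fuzzy equilibrium $x^*$ with $x_i^*\in\cl B_i'(x^*)$ for
all $i\in I$.
\end{theorem}

\begin{proof}
In case (a), put $F_i=\cl\co H_i$ and $G_i=\cl B_i'$. Then $F_i\subset G_i$,
and $F_i$ is l.s.c.\ by (L1).

In case (b), let $F_i$ be identically empty, and let $G_i$ equal $\cl\co H_i$
on $W_i$ and $\cl B_i'$ elsewhere. For every open $U$,
\[
\{x:G_i(x)\subset U\}=\{x\in W_i:\cl\co H_i(x)\subset U\}\cup
\{x:\cl B_i'(x)\subset U\},
\]
so $G_i$ is u.s.c.

Let $x^*$ be given by Theorem \ref{t:mixed}. In both cases
$x_i^*\in\cl B_i'(x^*)$. If $x^*\in W_i$, then in both cases
$x_i^*\in\cl\co H_i(x^*)$, contrary to 3). So $H_i(x^*)=\emptyset$.
\end{proof}

The condition $x_i\notin\cl\co H_i(x)$ holds, for instance, when the membership
function $P_i(x)$ is quasiconcave and upper semicontinuous and
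$P_i(x)(x_i)<p_i(x)$.

The second theorem treats lower semicontinuous constraints. It follows from
Theorem \ref{t:wu} by the pasting argument used in the metrizable case
\cite{Pa2,Wu}.

\begin{theorem}\label{t:eq2}
Let $\Gamma$ be a fuzzy abstract economy. Suppose that, for each $i\in I$:
\begin{enumerate}
\item $X_i$ is a convex subset of a locally convex space, and $D_i\subset X_i$
is a nonempty admissible compact set;
\item $\cl B_i'$ is l.s.c.\ with nonempty convex values contained in $D_i$;
\item $H_i(x)\subset\cl B_i'(x)$ and $x_i\notin\cl\co H_i(x)$ for all $x\in X$;
\item $W_i$ is closed, and the restriction of $H_i$ to $W_i$ is l.s.c.
\end{enumerate}
Then $\Gamma$ has a fuzzy equilibrium $x^*$ with $x_i^*\in\cl B_i'(x^*)$ for
all $i\in I$.
\end{theorem}

\begin{proof}
Let $F_i$ equal $\cl\co H_i$ on $W_i$ and $\cl B_i'$ elsewhere. By (L1) and
(L3), Theorem \ref{t:wu} applies and gives $x^*$ with $x_i^*\in F_i(x^*)$ for
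all $i$. By 3), $x^*$ lies in no $W_i$.
\end{proof}

Admissibility cannot be dropped from either theorem.

\begin{example}
Take $K$ and $F$ from the proof of Theorem \ref{t:cube} or Theorem
\ref{t:corson}. Consider the classical economy with one agent, in which
$X_1=D_1=K$, $A_1'(x)=B_1'(x)=K$ and $P_1'=F$. Except for admissibility, it
satisfies all the hypotheses of Theorem \ref{t:eq1}, case (a), and of Theorem
\ref{t:eq2}. It has no equilibrium, because $H_1=F$ has nonempty values.
\end{example}

\begin{remark}
These results clarify how lower semicontinuity is related to the
e-USCS-property of \cite{Pa1}. A correspondence $F_i:X\to2^{X_i}$ has this
property on $C\subset X$ if, for each $V\in\B(E_i)$, there is a u.s.c.\
$S^V:X\to2^{X_i}$ with nonempty convex values such that
$S^V(x)\subset F_i(x)+V$ and $x_i\notin\cl S^V(x)$ for all $x\in C$.

Let $F_i$ be l.s.c.\ with closed convex values in an admissible
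$D_i\subset X_i$. Then $F_i$ has the property on every compact
$C\subset\dom F_i$ on which $x_i\notin F_i(x)$. Indeed, take all the other
$F_j$ identically empty. By Proposition \ref{p:main}, $C$ is blocked by a
refinement of $F_i$. With $N$ and $s$ from Lemma \ref{l:nbhd}, put
$S^V(x)=\{s(x)\}$ on $\inter N$ and $S^V(x)=X_i$ elsewhere.

Without admissibility the implication is false. If either correspondence
constructed in Theorems \ref{t:cube} and \ref{t:corson} had the property on
$K$, then $\cl S^V$ would be u.s.c.\ with nonempty closed convex values and no
fixed point, contrary to Himmelberg's theorem.
\end{remark}

\end{document}
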